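# AN EXACT INFORMATION THRESHOLD FOR THE ORACLE PROPERTY IN SPARSE GAUSSIAN MIXED MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pan (2016) states oracle properties for selecting the fixed and random effects of a Gaussian linear mixed model when the candidates and the true parameter are fixed. We determine how much signal the oracle property needs when the number $J$ of candidate covariates grows and the signals may shrink. The covariance matrix of the random effects is unstructured and may be singular. We assume $n$ independent clusters of bounded size, bounded parameters, at most $k$ active effects, and a sub-Gaussian design satisfying a small-ball condition.

Let $\mathcal I(T)$ be the mutual information between the responses and a set $T$ of active covariates, given the other covariates. We construct penalized likelihood procedures that select the true model with probability tending to one if $\mathcal I(T)\ge(1+\varepsilon)|T|\log J$ for every $T$ and each effect meets a lower-order strength condition. This holds when $k^2\log(k\log J)=o(\log J)$, and also when $k=o(\log J)$ and $\log J=n^{o(1)}$. The covariates may be dependent.

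For conditionally i.i.d. covariates the constant one is exact at each parameter value: if some $\mathcal I(T)\le(1-\varepsilon)|T|\log J$, no procedure that ignores the labels of the covariates is consistent. For Gaussian covariates with $\log J=n^{o(1)}$, the range $k=o(\log J)$ cannot be enlarged. Our procedures search over subsets. We also show that the diagonal adaptive LASSO of Pan (2016), with finite weights, lacks the sparsity claimed for it.

## CHAPTER 1 INTRODUCTION

### 1.1 Motivation

Fitting a linear mixed model requires deciding which covariates shift the mean and which have coefficients that vary between clusters. A procedure has the oracle properties (Fan and Li, 2001) if it finds the true model with probability tending to one and then estimates as well as if that model were known. Theorems 2 and 4 of Pan (2016) state these properties for a two-stage adaptive LASSO. There the dimensions and the parameter are fixed, so every active effect eventually becomes obvious.

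With many candidates, we must ask how weak an effect can be and still be found. The usual answer is a lower bound on the smallest nonzero variance. This overlooks the covariances. A random slope with variance $d$ can have a covariance of order $\sqrt d$ with a random intercept, and that covariance is much easier to see than $d$ itself. An exact answer has to depend on the whole parameter.

### 1.2 Objectives

We work under the boundedness and design conditions of Section 2.1 and have three objectives.

The first is to prove the oracle properties under an information condition with leading constant one. Theorem 1 allows any $J$, and its side condition is of lower order when $k^2\log(k\log J)=o(\log J)$. Theorem 2 extends this range to $k=o(\log J)$ when $\log J=n^{o(1)}$. Neither needs an irrepresentable condition or knowledge of the design distribution.

The second is to show that these results are sharp. For conditionally i.i.d. covariates, Theorem 3 gives the matching necessary condition at each parameter value. For Gaussian covariates with $\log J=n^{o(1)}$, Theorem 4 shows that no procedure attains the threshold uniformly once $k$ is of order $\log J$.

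The third is to make the threshold explicit. In a Gaussian design with a random intercept and boundedly many active effects, a random slope uncorrelated with the intercept needs variance of order $\sqrt{\log J/n}$. A correlated slope needs only order $\log J/n$. We obtain both constants.

### 1.3 Outline

Chapter 2 sets up the model, reviews earlier work, and explains why the diagonal penalty must be replaced. Chapter 3 presents the procedures and their oracle properties. Chapter 4 contains the lower bounds and the example, and Chapter 5 concludes.

## CHAPTER 2 MODEL SELECTION IN LINEAR MIXED MODELS

### 2.1 Model Setting and Notations

For independent clusters $i=1,\dots,n$ of sizes $n_i\le m$, let

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim N(0,G),\quad \epsilon_i\sim N(0,\sigma^2I),\tag{2.1}$$

where $b_i$, $\epsilon_i$ and the design are independent. The design may be fixed or random. Put $\theta=(\beta,G,\sigma^2)$ and $V_i(\theta)=\sigma^2I+Z_iGZ_i^\top$. Let $f_{\theta,i}$ be the density of $N(X_i\beta,V_i(\theta))$, and let $\ell(\theta)=\sum_i\log f_{\theta,i}(y_i)$. We write $|\cdot|$ for Euclidean and Frobenius norms and for cardinality, and $\|\cdot\|_r$ for the $L^r$ norm.

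**Covariates and models.** Each of $J$ covariates supplies a column of $X_i$, a column of $Z_i$, or one of each. The two columns may be equal. Each column is a candidate *effect*, and $\xi_{ij}$ denotes the column or columns of covariate $j$.

The covariates are divided in advance into at most $K$ *pools*, each supplying the same kinds of effects. Let $L_j$ be the logarithm of the size of the pool containing $j$, and let $L(T)=\sum_{j\in T}L_j$. With one pool, $L(T)=|T|\log J$. An intercept can be a pool by itself.

A *model* $M$ is a set of at most $k$ effects, and $[M]$ is the set of covariates it uses. Let $\Theta_M$ consist of the parameters supported on $M$ with

$$G\succeq0,\qquad |\beta|\le K,\qquad \operatorname{tr}G\le K,\qquad K^{-1}\le\sigma^2\le K.$$

The true parameter is $\theta_0\in\Theta_S$, where $S$ is its set of nonzero effects. Everything may depend on $n$ except $m$, $K$ and the constant $\kappa$ below. Positive constants $c,C$ may change from line to line.

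**Design conditions.** An *increment* is a triple $v=(v_\beta,v_G,v_\sigma)$, with $v_G$ symmetric, supported on at most $2k$ effects.

**(C1)** If $z$ is a row of $X_i$ or $Z_i$ and $e$ is a unit vector with at most $2k$ nonzero entries, then $\|z^\top e\|_r\le K\sqrt r$ for all $r\ge1$.

**(C2)** For some $\kappa>0$ and every increment $v$,

$$\frac1n\sum_iP\Big\{|X_iv_\beta|^2+|Z_iv_GZ_i^\top+v_\sigma I|^2\ge\kappa\big(|v_\beta|^2+|v_G|^2\big)\Big\}\ge\kappa .$$

In fixed dimension, (C2) follows from (C1), a uniformly positive definite average Fisher information, and the Paley–Zygmund inequality. Both conditions also hold in any dimension if $n_i\ge2$ and the rows are independent Gaussian vectors, with or without an intercept, whose second-moment matrices have eigenvalues bounded away from $0$ and $\infty$. For (C2), apply Paley–Zygmund to the Gaussian polynomial $(x_1^\top v_\beta)^2+(z_1^\top v_Gz_2)^2$ formed from the first two rows.

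**Signal.** The *strength* of an effect is $|\beta_{0j}|$ for a fixed effect and the norm of row $j$ of $G_0$ for a random effect. Let $\delta(M)$ be the distance moved by $\theta_0$ when the effects outside $M$ are set to zero. For $T\subset[S]$, let $\delta_T$ be the distance moved when all effects of the covariates in $T$ are set to zero.

We allow an auxiliary variable $W_i$, such as a latent factor, to be counted as part of the design of cluster $i$. It may be trivial, and our procedures never use it. Let $\mathcal F_i^T$ be generated by $W_i$ and $\{\xi_{ij}:j\notin T\}$, and let $g_i^T$ be the conditional density of $y_i$ given $\mathcal F_i^T$. Define

$$\iota(T)=\sum_i\log\frac{f_{\theta_0,i}(y_i)}{g_i^T(y_i)},\qquad \mathcal I(T)=E\,\iota(T).\tag{2.2}$$

Thus $\mathcal I(T)$ is the conditional mutual information between the responses and the covariates in $T$. It is nondecreasing in $T$.

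### 2.2 Existing Selection Methods

Bondell *et al.* (2010), Ibrahim *et al.* (2011) and Lin *et al.* (2013) study penalized likelihoods in fixed dimension. Fan and Li (2012) allow exponentially many candidates by using a proxy covariance matrix. Li *et al.* (2018) treat a doubly regularized restricted likelihood in diverging dimension. Thompson *et al.* (2025) give a Kullback–Leibler bound for subset selection with diagonal $G$.

Among moment methods, Hermann and Holzmann (2021) prove sign consistency of an adaptive LASSO in random coefficient regression. Chen *et al.* (2026) give finite-sample guarantees for multiresponse, non-Gaussian models. Their random effects theorem takes $\beta$ as known and assumes irrepresentability and a minimum variance. To our knowledge, none of these papers identifies the exact signal needed for selection.

Thresholds of the form "mutual information exceeds the logarithm of the number of alternatives" come from information theory. Jin *et al.* (2011) obtained one for linear regression. Aksoylar *et al.* (2017) and Scarlett and Cevher (2017) treat general observation models, and Aksoylar and Saligrama (2014) allow conditionally i.i.d. covariates. These are the closest earlier results, and the form of our threshold is theirs.

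In the framework of Scarlett and Cevher, the design is i.i.d. and the decoder knows the sparsity, the design law and a prior for the coefficients. Our achievability results use only an upper bound on the sparsity, allow dependent designs, and hold at each value of an unknown and possibly singular $G$.

### 2.3 The Diagonal Adaptive LASSO

Write $D=G/\sigma^2$. Pan (2016) maximizes $p_R(D)-\lambda\sum_jD_{jj}/|\tilde d_j|$, where $p_R$ is the restricted profile log-likelihood and $\tilde d$ is a pilot estimate of the diagonal. His Theorem 2 asserts sparsity when $\lambda\to\infty$ and $\lambda/\sqrt n\to0$. However, a covariance of size $s$ requires only a variance of order $s^2$, so this penalty has no kink in the covariance directions. Yoshida and Yoshida (2022) identified this geometry for bridge penalties. Here it has the following consequence.

**Proposition 1.** *(Failure of sparsity). Let the dimensions be fixed. Let $D_0$ consist of a nonempty positive definite active block and at least one zero row. Assume that $n^{-1/2}\nabla p_R(D_0)\to_dN(0,F)$ with $F\succ0$, and that $-n^{-1}\nabla^2p_R\to_pF$ uniformly on balls of radius $O(n^{-1/2})$ about $D_0$. Let $\lambda/\sqrt n\to0$, let $\tilde d$ be consistent, and suppose that some inactive $\tilde d_j$ is nonzero with probability tending to one.*

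*Then, for any root-$n$ consistent local maximizer $\hat D$ over positive semidefinite matrices, the probability that all inactive rows of $\hat D$ vanish tends to zero.*

**Proof of Proposition 1:**

Work on the event that these rows vanish and the active block $\hat D_{11}$ is positive definite. The gradient of $p_R$ in the active block is then $O_p(\lambda)=o_p(\sqrt n)$.

Take an inactive $j$ with $\tilde d_j\ne0$ and an active $l$. The curve

$$\hat D+s(e_je_l^\top+e_le_j^\top)+s^2(\hat D_{11}^{-1})_{ll}\,e_je_j^\top$$

is positive semidefinite and changes the penalty by $O(s^2)$. Hence $\partial p_R(\hat D)/\partial D_{jl}=0$.

Put $Y=n^{-1/2}\nabla p_R(D_0)$. Expanding both gradient relations about $D_0$ and eliminating $\hat D_{11}$ gives $Y_{jl}-F_{jl,1}F_{11}^{-1}Y_1=o_p(1)$ on our event. The left side has a nondegenerate normal limit, and there are finitely many $j$. So the event has vanishing probability. This completes the proof.

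## CHAPTER 3 MIXED MODEL SELECTION AT THE INFORMATION THRESHOLD

### 3.1 Selection via the Penalized Log-Likelihood

Fix $\varepsilon\in(0,1/4]$ and let $a=a_n\ge4$. Define

$$\operatorname{pen}(M)=(1+\varepsilon)L([M])+a|M|.\tag{3.1}$$

**Procedure 1** selects the model $\hat M$ that maximizes $\max_{\Theta_M}\ell-\operatorname{pen}(M)$. It returns the maximum likelihood estimator $\hat\theta$ over $\Theta_{\hat M}$.

The penalty is related to the extended BIC of Chen and Chen (2008). Its main term is charged once per covariate, however many variances and covariances that covariate brings.

### 3.2 Selection via One Newton-Raphson Step

**Procedure 2** first runs Procedure 1 with $k^2\log n$ in place of $a$, which gives a pilot $\tilde\theta$. Let $\tilde\ell$ be the second-order Taylor polynomial of $\ell$ at $\tilde\theta$. The procedure selects the $\hat M$ that maximizes

$$\sup\{\tilde\ell(\theta):\theta\in\operatorname{span}\Theta_M\}-\operatorname{pen}(M),$$

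and returns the maximum likelihood estimator $\hat\theta$ over $\Theta_{\hat M}$. Each candidate model thus receives one unconstrained Newton-Raphson step.

### 3.3 Selection of Tuning Parameters

Put $w=k(a+\log J)$. Procedure 1 needs $a/(k^2\log w)\to\infty$, while Procedure 2 needs only $a/k\to\infty$. For a constant $A$, the signal conditions are as follows.

**(S1)** Every active effect has squared strength at least $Aa/n$.

**(S2)** Every nonempty $T\subset[S]$ satisfies $\mathcal I(T)\ge(1+4\varepsilon)L(T)$ or $n\delta_T^2\ge AL(T)$.

The second alternative in (S2) covers strong effects of deterministic covariates, for which $\mathcal I$ is zero. When $a=o(\log J)$, condition (S1) is of lower order than (S2).

### 3.4 Auxiliary Results

Assume (C1) and (C2) in this section. Diagonalizing $v_G$ in (C1) gives

$$\|X_iv_\beta\|_r\le C\sqrt r\,|v_\beta|,\qquad \|Z_iv_GZ_i^\top\|_r\le Cr\,\operatorname{tr}\{(v_G^2)^{1/2}\}\le Cr\sqrt{\operatorname{rank}v_G}\,|v_G|.\tag{3.2}$$

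In particular, $X_i\beta$, $V_i(\theta)$ and $y_i$ have bounded moments of every order. Also $V_i(\theta)\succeq K^{-1}I$.

Write $\mu_i=X_i\beta_0$, $V_i=V_i(\theta_0)$, $\Omega_i=V_i^{-1}$ and $e_i=y_i-\mu_i$. A *direction* $h=(h_i^\mu,h_i^V)_{i\le n}$ consists of vectors and symmetric matrices depending on the design of each cluster. Its score and norm are

$$U(h)=\sum_i\Big\{h_i^{\mu\top}\Omega_ie_i+\tfrac12e_i^\top\Omega_ih_i^V\Omega_ie_i-\tfrac12\operatorname{tr}(\Omega_ih_i^V)\Big\},$$

$$\|h\|^2=\operatorname{Var}U(h)=\sum_iE\Big[h_i^{\mu\top}\Omega_ih_i^\mu+\tfrac12\operatorname{tr}\{(\Omega_ih_i^V)^2\}\Big].$$

We identify an increment $v$ with the direction $(X_iv_\beta,\,Z_iv_GZ_i^\top+v_\sigma I)$. Then $U(v)=\nabla\ell(\theta_0)\cdot v$ and $\|v\|^2=v^\top\mathbf Fv$, where $\mathbf F$ is the total Fisher information.

For conditional densities, let $H^2(f,g)=\sum_iE(1-\int\sqrt{f_ig_i})$. This is the square of a metric.

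**Lemma 1.** *(Identifiability). Put $|v|_*^2=|v_\beta|^2+|v_G|^2+v_\sigma^2/k$. Then $\|v\|^2\ge cn|v|_*^2$ for every increment, and $H^2(f_\theta,f_{\theta'})\ge cn|\theta-\theta'|_*^2$ for all $\theta,\theta'\in\bigcup_M\Theta_M$.*

**Proof of Lemma 1:**

Let $R_i^2=|X_iv_\beta|^2+|Z_iv_GZ_i^\top+v_\sigma I|^2$. We claim that $R_i^2\ge c|v|_*^2$ with average probability at least $c$.

If $v_\sigma^2\le C_1k(|v_\beta|^2+|v_G|^2)$, the claim follows from (C2). Otherwise, for $C_1$ large, (3.2) gives $E|Z_iv_GZ_i^\top|\le|v_\sigma|/4$. Then $R_i\ge|v_\sigma|/2$ with probability at least $1/2$.

By Markov's inequality, we may also require the relevant covariance matrices to have norm at most a constant, while losing only half of this probability. This proves the first bound.

For the second, take $v=\theta-\theta'$ and write the two covariance matrices as $\bar V^{1/2}(I\pm B)\bar V^{1/2}$. The Gaussian affinity is

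$$\det(I-B^2)^{1/4}\exp\{-\tfrac18(X_iv_\beta)^\top\bar V^{-1}X_iv_\beta\},$$

which is at most $e^{-cR_i^2}$ on the same event. Since $|v|_*$ is bounded, the bound follows. This completes the proof.

Let $\mathcal E$ be the event that $\sum_i|\xi_{ij}|^4\le Cn(a+\log J)^2$ for every $j$. Each sum has $L^r$ norm at most $Cnr^2$. Markov's inequality with $r=a+\log J$ therefore gives $P(\mathcal E^c)\le e^{-a}$.

The next lemma combines fractional likelihood-ratio moments, as in Barron and Cover (1991), with local covering, as in Le Cam (1973). The reference density need not belong to the model, and no factor $\log n$ is lost.

**Lemma 2.** *(Maximal inequality). Let $T\subset[S]$ be disjoint from $[M]$, possibly empty. Let $\Theta'\subset\Theta_M$ be nonempty, and put $H_*=\inf_{\theta\in\Theta'}H(f_\theta,g^T)$. For every $x$,*

$$P\Big\{\mathcal E,\ \sup_{\Theta'}\ell-\ell(\theta_0)+\iota(T)\ge(1+\varepsilon)x-\varepsilon H_*^2\Big\}\le\exp(Ck^2\log w-x).$$

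**Proof of Lemma 2:**

Write $f_\theta$ and $g$ for the products over clusters, and put $\eta=\varepsilon/(1+\varepsilon)$. Let $\mathcal E_M\supset\mathcal E$ be the same event restricted to covariates in $[M]$. By Markov's inequality, it suffices to prove

$$E\Big[1_{\mathcal E_M}\sup_{\Theta'}(f_\theta/g)^{1-\eta}\Big]\le\exp(Ck^2\log w-\eta H_*^2).\tag{3.3}$$

The dimension of $\Theta_M$ is $d\le2k^2$. Take a maximal $\rho$-separated set $\{\theta_l\}\subset\Theta'$, where $\rho=c/\{\sqrt{dn}\,(a+\log J)\}$. Let $E_l$ denote expectation when the responses follow $f_{\theta_l}$ given the design.

*One cell.* Stack the responses and standardize them under $\theta_l$, obtaining a standard normal vector $e$. Under $\theta$, this vector has law $N(\nu,I+B)$, with $(\nu,B)$ linear in $\theta-\theta_l$.

On $\mathcal E_M$, a unit change in one coordinate changes $\nu$ and $B$ by at most $C\sqrt n(a+\log J)$ in norm. Hence, for $|\theta-\theta_l|\le\rho$, each of $\nu$ and $B$ lies in the convex hull of $2d$ design-dependent points of norm at most $1/8$. The inequalities $(I+B)^{-1}\succeq I-B$ and $\log\det(I+B)\ge\operatorname{tr}B-|B|^2$ give

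$$\log(f_\theta/f_{\theta_l})\le1+\tfrac12(e^\top Be-\operatorname{tr}B)+\nu^\top(I-B)e.$$

The right side is affine in $\nu$ and in $B$ separately, so it is maximized at one of $4d^2$ pairs of vertices. At each pair, a Gaussian integral shows that the exponential of twice the right side has bounded mean. Thus

$$E_l\big[1_{\mathcal E_M}\sup_{\rm cell}(f_\theta/f_{\theta_l})^2\big]\le Cd^2 .$$

Since $[M]\cap T=\emptyset$, both $f_\theta$ and $\mathcal E_M$ depend on the design only through the fields $\mathcal F_i^T$. Given these fields, the responses have density $g$. Changing measure and applying the Cauchy–Schwarz and Jensen inequalities, with $4\eta\le1$, gives

$$\begin{aligned}E\big[1_{\mathcal E_M}\sup_{\rm cell}(f_\theta/g)^{1-\eta}\big]&=E_l\big[1_{\mathcal E_M}\sup_{\rm cell}(f_\theta/f_{\theta_l})^{1-\eta}(g/f_{\theta_l})^\eta\big]\\&\le Cd\,\{E_l(g/f_{\theta_l})^{1/2}\}^{2\eta}\le Cd\,e^{-2\eta H^2(f_{\theta_l},g)}.\end{aligned}$$

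*Summing the cells.* Let $\theta_*$ be the net point closest to $g$ in $H$. The triangle inequality gives $H(f_{\theta_l},g)\ge H(f_{\theta_l},f_{\theta_*})/2$. By Lemma 1,

$$2\eta H^2(f_{\theta_l},g)\ge\eta H_*^2+c(n/k)|\theta_l-\theta_*|^2 .$$

For an integer $r\ge1$, a volume bound shows that at most $(Crw^2)^d$ net points make the last term smaller than $r^2$. Finally, $\sum_rr^de^{-(r-1)^2}\le(Cd)^d$. This gives (3.3) and completes the proof.

**Lemma 3.** *(Fluctuations of the information). Let $t=|T|\ge1$. Then $\operatorname{Var}\iota(T)\le2\mathcal I(T)+Cnt\delta_T^2$. For $0<\gamma<1$,*

$$P\{\iota(T)\le x\}\le\exp\{\gamma x-\gamma(1-\gamma)\mathcal I(T)+C\gamma^2nt\delta_T^2\}.$$

**Proof of Lemma 3:**

Let $\iota_i$ be the $i$th term of (2.2). Draw a conditionally independent copy of the design given $\mathcal F_i^T$, with corresponding $\mu_i'$, $V_i'$ and density $f'$. By Jensen's inequality, $\iota_i$ is at most the average of $\log(f_{\theta_0,i}/f')(y_i)$ over the copy.

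Differentiating along the segment between the two Gaussian laws bounds the absolute value of this logarithm by

$$C(|\mu_i-\mu_i'|+|V_i-V_i'|)(1+|y_i|+|\mu_i|+|\mu_i'|)^2.$$

Only the part of $\theta_0$ involving $T$ contributes to the differences, and its covariance component has rank at most $2t$. So (3.2) and Hölder's inequality give $E(\iota_i)_+^2\le Ct\delta_T^2$.

Let $\varphi(s)=e^{-s}-1+s\ge0$. Since $Ee^{-\iota_i}=1$, we have $E\varphi(\iota_i)=E\iota_i$. For $s<0$ we have $s^2\le2\varphi(s)$ and $\varphi(\gamma s)\le\gamma^2\varphi(s)$. For $s\ge0$ we have $\varphi(\gamma s)\le\gamma^2s^2/2$. Therefore

$$E\iota_i^2\le2E\iota_i+Ct\delta_T^2,\qquad Ee^{-\gamma\iota_i}\le1-\gamma(1-\gamma)E\iota_i+C\gamma^2t\delta_T^2 .$$

Independence and Markov's inequality complete the proof.

Let $h_T$ be the direction $(\mu_i-\bar\mu_i,\,V_i-\bar V_i)$, where bars denote conditional expectations given $\mathcal F_i^T$.

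**Lemma 4.** *(Weak signals). If $\Delta=\sqrt{|T|}\,\delta_T\le1$, then $\big|\mathcal I(T)-\tfrac12\|h_T\|^2\big|\le Cn\Delta^3$.*

**Proof of Lemma 4:**

Fix a cluster and drop its index. By (3.2), the two components of $h_T$ are $O(\Delta)$ in every $L^r$, and so is $V^{-1}-\bar V^{-1}$. Let $N^2$ be this cluster's contribution to $\|h_T\|^2$ with $\bar V^{-1}$ in place of $\Omega$. The replacement costs $O(\Delta^3)$.

The density $g^T$ minimizes the expected Kullback–Leibler divergence from $f_{\theta_0}$ among $\mathcal F^T$-measurable densities. Comparing it with $N(\bar\mu,\bar V)$ and expanding to second order gives $E\iota\le N^2/2+O(\Delta^3)$.

For the reverse bound, let $s$ be the score of $N(\bar\mu,\bar V)$ in the direction $h_T$. Let $E_*$ refer to the law under which $y\sim g^T$ is conditionally independent of the design given $\mathcal F^T$. Since $s$ is linear in the centered direction $h_T$, we have $E_*s=0$. Also $E_*s^4=O(\Delta^4)$.

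Under the true law, Gaussian moment formulas give $Es=N^2+O(\Delta^3)$, $Es^2=N^2+O(\Delta^3)$ and $E|s|^3=O(\Delta^3)$.

Put $\psi=\log(1+s+s^4)$. The argument of the logarithm exceeds $1/2$, and $\psi\ge s-s^2/2-C|s|^3$ for every real $s$. The variational inequality for divergence yields

$$E\iota\ge E\psi-E_*(e^\psi-1)\ge N^2/2-C\Delta^3.$$

Summing over clusters completes the proof.

The last lemma is deterministic. Define

$$x(M)=L([M]\setminus[S])+\tfrac a4|M\triangle S|,\qquad \mathcal T=\{T\subset[S]:\ \varepsilon L(T)>a|T|,\ n\delta_T^2<AL(T)\}.$$

Under (S2), every $T\in\mathcal T$ has $\mathcal I(T)\ge(1+4\varepsilon)L(T)$. Since $\sum_je^{-L_j}\le K$, summing covariate by covariate gives, for $y\ge0$,

$$\sum_{M\ne S}e^{-L([M]\setminus[S])-y|M\triangle S|}\le\exp\{(2k+3K)e^{-y}\}-1.\tag{3.4}$$

**Lemma 5.** *(Comparison of models). Suppose that for every $M\ne S$, with $T=[S]\setminus[M]$, a criterion $\Lambda$ satisfies*

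$$\Lambda(M)-\Lambda(S)\le(1+\varepsilon)x(M)+1-c_1n\delta(M)^2,\tag{3.5}$$

$$\Lambda(M)-\Lambda(S)\le(1+\varepsilon)x(M)+1-(1+3\varepsilon)L(T)\quad\text{if }T\in\mathcal T.\tag{3.6}$$

*If (S1) holds with $A\ge(3+1/\varepsilon)/c_1$, then $S$ is the unique maximizer of $\Lambda-\operatorname{pen}$.*

**Proof of Lemma 5:**

Let $u=|S\setminus M|$ and $B=(1+\varepsilon)L(T)+2au$. By (3.1),

$$(1+\varepsilon)x(M)+1+\operatorname{pen}(S)-\operatorname{pen}(M)\le B+1-\tfrac a2|M\triangle S|<B .$$

If $au\ge\varepsilon L(T)$, then (S1) gives $B\le(3+1/\varepsilon)au\le c_1n\delta(M)^2$, and (3.5) applies.

Otherwise $B\le(1+3\varepsilon)L(T)$ and $\varepsilon L(T)>a|T|$. Either $T\in\mathcal T$ and (3.6) applies, or $n\delta(M)^2\ge n\delta_T^2\ge AL(T)$ and (3.5) applies. This completes the proof.

### 3.5 Theoretical Properties

**Theorem 1.** *(Oracle properties of Procedure 1). Assume (C1), (C2) and $a/(k^2\log w)\to\infty$. There is a constant $A=A(\varepsilon,m,K,\kappa)$ such that (S1) and (S2) imply the following.*

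1. *Selection: $P(\hat M=S)\to1$. Hence, with probability tending to one, $\hat\theta$ is the maximum likelihood estimator in the true model.*

2. *Asymptotic normality: Suppose also that $k$ is bounded, the numbers of active fixed and random effects are constant, and $\theta_0$ stays away from the three bounds involving $K$. Let $\mathbf F_S$ be the information in model $S$ and $\mathbf F_\beta$ its fixed effects block. Then $\mathbf F_\beta^{1/2}(\hat\beta_S-\beta_{0S})\to_dN(0,I)$. If the active block of $G_0$ satisfies $\sqrt n\,\lambda_{\min}\to\infty$, then $\mathbf F_S^{1/2}(\hat\theta_S-\theta_{0S})\to_dN(0,I)$.*

**Proof of Theorem 1:**

(1). Let $\Lambda(M)=\max_{\Theta_M}\ell$, so that $\Lambda(S)\ge\ell(\theta_0)$. For each $M\neq S$, apply Lemma 2 with $x=x(M)$ twice: once with the empty set, and once with $T=[S]\setminus[M]$. In the first application, Lemma 1 gives $H_*^2\ge cn\delta(M)^2$.

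By (3.4) with $y=a/4$, the total failure probability is at most $e^{-a}+Ck\exp(Ck^2\log w-a/4)$, which tends to zero. Outside the failure event,

$$\Lambda(M)-\Lambda(S)\le(1+\varepsilon)x(M)-\max\{c_1n\delta(M)^2,\ \iota(T)\}\quad\text{for all }M\ne S.$$

Here $c_1$ does not depend on $A$, so we may fix $A$ as in Lemma 5.

For $T\in\mathcal T$, we have $\mathcal I(T)\ge(1+4\varepsilon)L(T)$ and $n\delta_T^2<AL(T)$. Apply Lemma 3 with $\gamma=c/|T|$, where $c$ is small depending on $A$ and $\varepsilon$. This gives

$$P\{\iota(T)\le(1+3\varepsilon)L(T)\}\le e^{-cL(T)/|T|}\le e^{-ca}.$$

There are at most $2^k$ such sets, and $k=o(a)$. So (3.5) and (3.6) hold with probability tending to one, and Lemma 5 gives $\hat M=S$.

(2). It suffices to study the maximum likelihood estimator in $S$. Apply Lemma 2 to the problem containing only the covariates in $[S]$, with $T=\emptyset$ and $a=x=\log n$. Together with Lemma 1, it places this estimator within $n^{-1/4}$ of $\theta_0$ with probability tending to one.

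On that ball, the law of large numbers and the moment bounds for third derivatives give, uniformly,

$$\ell(\theta_0+v)-\ell(\theta_0)=U(v)-\tfrac12v^\top\{\mathbf F_S+o_p(n)\}v .$$

The eigenvalues of $\mathbf F_S/n$ are bounded away from $0$ and $\infty$. Hence the estimation error is $O_p(n^{-1/2})$. By strong concavity, it lies within $o_p(n^{-1/2})$ of the maximizer of $U(v)-\frac12v^\top\mathbf F_Sv$ over the convex set $\Theta_S-\theta_0$.

The information is block diagonal between $\beta$ and $(G,\sigma^2)$, and $\Theta_S$ is a product. With probability tending to one, the $\beta$ component of that maximizer is therefore unconstrained. Under the eigenvalue condition, all components are. Lyapunov's central limit theorem for the score completes the proof.

**Remark 1.** Suppose the dimensions and parameter are fixed, with a positive definite active block. Then (S1) and (S2) hold for all large $n$ whenever $a\to\infty$ and $a/n\to0$. Under (C1), (C2) and our bounds, Procedure 1 therefore has the properties sought in Pan's Theorems 2 and 4. One may also refit the selected model by restricted maximum likelihood and recover the corresponding oracle estimator.

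Theorem 1 pays for all of the roughly $k^2$ parameters of a model. The next theorem pays only for the roughly $k$ parameters brought by each added effect.

**Theorem 2.** *(Oracle properties of Procedure 2). Assume (C1), (C2), $a/k\to\infty$ and $k+a+\log J=n^{o(1)}$. There is a constant $A=A(\varepsilon,m,K,\kappa)$ such that (S1) and (S2) imply both conclusions of Theorem 1 for Procedure 2.*

**Proof of Theorem 2:**

Only selection needs proof. There are $\exp(n^{o(1)})$ models, and all penalties are $n^{o(1)}$. Write $Y\prec b$ if $P(|Y|>n^\gamma b)\to0$ for every $\gamma>0$. When $Y$ has indices, this refers to the maximum over them.

*Step 1: reduction to a quadratic criterion.* The pilot satisfies $\ell(\tilde\theta)\ge\ell(\theta_0)-n^{o(1)}$. Apply Lemmas 1 and 2 to every model, with $T=\emptyset$, $x=n^\gamma$ and $\Theta'=\{\theta\in\Theta_M:|\theta-\theta_0|\ge n^{\gamma-1/2}\}$. This gives $|\tilde\theta-\theta_0|\prec n^{-1/2}$.

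Moments of order $C\log(nJ)$ show that all entries of $X_i$, $Z_i$ and $y_i$ are $\prec1$. So all third partial derivatives of $\ell$ on the segment from $\theta_0$ to $\tilde\theta$ are $\prec n$.

The entries of $\nabla\ell(\theta_0)$ and $\nabla^2\ell(\theta_0)+\mathbf F$ are sums of independent centered variables with $L^r$ norms at most $Cr^C$. The Marcinkiewicz–Zygmund inequality, at the same order of moments, makes them $\prec\sqrt n$. Taylor's theorem now gives, entrywise,

$$\nabla\tilde\ell(\theta_0)-\nabla\ell(\theta_0)\prec1,\qquad\nabla^2\tilde\ell+\mathbf F\prec\sqrt n .$$

Put $Q(h)=U(h)-\frac12\|h\|^2$. Uniformly over increments,

$$\tilde\ell(\theta_0+v)-\tilde\ell(\theta_0)-Q(v)\prec|v|+\sqrt n|v|^2,\qquad U(v)\prec\sqrt n|v|.$$

Also $\|v\|^2\ge cn|v|^2/k$ by Lemma 1. Therefore, with probability tending to one, both $Q(v)$ and $\tilde\ell(\theta_0+v)-\tilde\ell(\theta_0)$ are below $-n^{1/10}$ whenever $|v|>n^{-2/5}$. Such points cannot beat $S$ and may be discarded. For the remaining points, the two quantities differ by $o(1)$.

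It thus suffices to prove (3.5) and (3.6), with $3/4$ in place of $1$, for

$$q(M)=\sup\{Q(\theta-\theta_0):\theta\in\operatorname{span}\Theta_M,\ |\theta-\theta_0|\le n^{-2/5}\}.$$

*Step 2: a tail bound.* Say that $h$ has *size* $\zeta$ if $\|h_i^\mu\|_r+\|h_i^V\|_r\le\zeta r$ for all $i$ and all $r\ge1$. By (3.2), an increment $v$ has size $C\sqrt k|v|$. By Lemma 1, increments with $\|v\|\le n^{o(1)}$ therefore have size $n^{-1/2+o(1)}$. For $T\in\mathcal T$, the direction $h_T$ also has size $n^{-1/2+o(1)}$.

If $h$ has size $n^{-1/3}$, each summand of $U(h)$ has $L^r$ norm at most $Cn^{-1/3}r^2$. Truncate the summands at $n^{-1/4}$. This changes the sum with probability at most $e^{-n^c}$ and shifts its mean by at most $e^{-n^c}$. Bernstein's inequality gives, for $\|h\|\le1$ and $s\ge1/2$,

$$P\{U(h)\ge s\}\le\exp\Big\{-\frac{s^2}{2\|h\|^2+Csn^{-1/4}}\Big\}+e^{-n^c}.\tag{3.7}$$

We use (3.7) only $\exp(n^{o(1)})$ times, so its last term is negligible.

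*Step 3: the added parameters.* For a finite-dimensional space $\mathcal H$ of directions, let

$$\chi(\mathcal H)=\sup_{h\in\mathcal H}Q(h)=\tfrac12\sum_lU(h_l)^2,$$

where $(h_l)$ is an orthonormal basis. Let $\mathcal H_M=\operatorname{span}\Theta_M$, and define $\mathcal H_{M\cup S}$ in the same way. By Step 1, $q(S)=\chi(\mathcal H_S)$.

Let $\mathcal A_M$ be the orthogonal complement of $\mathcal H_S$ in $\mathcal H_{M\cup S}$. Its dimension is at most $2k|M\setminus S|$. Let $p_M$ be the component of $\theta_0$, viewed as a direction, orthogonal to $\mathcal H_M$. Lemma 1 gives $\|p_M\|^2\ge cn\delta(M)^2$. Put $Y_M=U(p_M)/\|p_M\|$, with $Y_M=0$ if $p_M=0$.

If $T=[S]\setminus[M]$ belongs to $\mathcal T$, let $h^\perp$ be the component of $h_T$ orthogonal to $\mathcal H_{M\cup S}$. It has size $n^{-1/2+o(1)}$. If $\|h^\perp\|\ge n^{-1/10}$, let $\mathcal A_M^+$ be the span of $\mathcal A_M$ and $h^\perp$. In all other cases let $\mathcal A_M^+=\mathcal A_M$. For large $n$, every unit vector of $\mathcal A_M^+$ has size $n^{-1/3}$.

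Apply (3.7) on a net of the unit sphere with a small constant mesh depending on $\varepsilon$. This gives

$$P\{\chi(\mathcal A_M^+)>(1+\varepsilon/2)x(M)\ \text{ or }\ Y_M^2>3x(M)\}\le e^{Ck|M\triangle S|-x(M)},$$

apart from the negligible term. By (3.4) with $y=a/4-Ck$, these probabilities sum to $o(1)$. Also, (3.7) shows that $U(h^\perp)\le1/2$ simultaneously in all cases with $\|h^\perp\|<n^{-1/10}$, with probability tending to one. We work on these events.

Maximizing $Q$ over the affine space $\mathcal H_M-p_M$ gives

$$q(M)-q(S)\le\chi(\mathcal A_M)-\tfrac12(\|p_M\|+Y_M)^2 .$$

The subtracted term is at least $\frac\varepsilon3(\frac14\|p_M\|^2-\frac12Y_M^2)$. Hence

$$q(M)-q(S)\le(1+\varepsilon)x(M)-\tfrac{\varepsilon}{12}\|p_M\|^2 .$$

This is (3.5), with $c_1$ independent of $A$.

*Step 4: the omitted covariates.* Let $T=[S]\setminus[M]\in\mathcal T$, and let $v=\theta-\theta_0$ enter the supremum defining $q(M)$. The direction $v+h_T$ is $\mathcal F_i^T$-measurable in each cluster and has size $n^{-2/5+o(1)}$.

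Its inner product with $h_T$ would vanish if $\Omega_i$ were replaced by $\bar V_i^{-1}$. Since $|\Omega_i-\bar V_i^{-1}|\le K^2|V_i-\bar V_i|$, the actual inner product is at most $n^{-2/5+o(1)}$ in absolute value. Consequently,

$$Q(v)=Q(v+h_T)-\tilde\iota(T)+o(1),\qquad\tilde\iota(T)=U(h_T)+\tfrac12\|h_T\|^2 .$$

By Step 3,

$$Q(v+h_T)\le\chi(\mathcal H_{M\cup S})+Q(h^\perp)\le q(S)+(1+\varepsilon/2)x(M)+\tfrac12 .$$

Finally, Lemma 4 and (S2) give $\frac12\|h_T\|^2\ge(1+4\varepsilon)L(T)-o(1)$. Applying (3.7) to $-h_T/\|h_T\|$ shows that $\tilde\iota(T)\ge(1+3\varepsilon)L(T)$, except with probability $e^{-cL(T)}+e^{-n^c}$. Since $L(T)>a$ and $k=o(a)$, a union bound over $\mathcal T$ gives (3.6). Lemma 5 completes the proof.

## CHAPTER 4 SHARPNESS OF THE THRESHOLD

### 4.1 Necessity of the Information Condition

For the converse we add a symmetry condition.

**(E)** Given $W_i$, the covariates $\xi_{i1},\dots,\xi_{iJ}$ are independent, and they are identically distributed within each pool.

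This includes independent covariates and equicorrelated Gaussian covariates with nonnegative correlation. It also permits $X_i=Z_i$. Call a selector *symmetric* if relabelling the covariates within pools relabels its output accordingly.

The following proof adapts the change of measure of Verdú and Han (1994), as used by Scarlett and Cevher (2017).

**Theorem 3.** *(Converse at each parameter value). Assume (C1) and (E), and fix $\varepsilon\in(0,1)$. Suppose that a nonempty $T\subset[S]$ satisfies*

$$\mathcal I(T)\le(1-\varepsilon)L(T),\qquad L(T)/\{|T|\log(k+1)\}\to\infty .$$

*Let $\mathcal P$ be the set of relabellings of $\theta_0$ within pools, and let $S(\theta)$ denote the true model under $\theta$. Then every selector satisfies*

$$\limsup_n\min_{\theta\in\mathcal P}P_\theta\{\hat M=S(\theta)\}\le1-\varepsilon .$$

*If also $n|T|\delta_T^2=o(L(T)^2)$, the limit is zero. For a symmetric selector, these bounds hold at $\theta_0$ itself.*

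**Proof of Theorem 3:**

Keep $[S]\setminus T$ in place and move the effects of $T$ to other covariates of the same pools. A pool with $J'$ members, of which $s'$ are active and $t'\geq 1$ lie in $T$, offers

$$\binom{J'-s'+t'}{t'}\ge(J'/s')^{t'}$$

choices. We obtain $B\ge\exp\{L(T)-|T|\log k\}$ parameters with distinct true models.

By (E), $g_i^T$ depends only on $W_i$ and the covariates in $[S]\setminus T$, and it is the same for all these parameters. Let $P_*$ be the law with the true design and responses drawn from $g_i^T$. Under each $P_\theta$, the variable $\log(dP_\theta/dP_*)$ has the law of $\iota(T)$. Therefore

$$P_\theta\{\hat M=S(\theta)\}\le P\{\iota(T)>x\}+e^xP_*\{\hat M=S(\theta)\}.$$

Average over the $B$ parameters and take $x=L(T)-|T|\log k-\sqrt{L(T)}$. The averaged second term is at most $e^x/B\to0$, and $x=(1-o(1))L(T)$.

Since $P\{\iota(T)<-s\}\le e^{-s}$, we have $E\iota(T)_+\le\mathcal I(T)+1$. Markov's inequality gives the first claim. Chebyshev's inequality and the variance bound of Lemma 3, whose proof uses only (C1), give the second. A symmetric selector has the same success probability throughout $\mathcal P$. This completes the proof.

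Define

$$R_n=\min\{\mathcal I(T)/L(T):T\subset[S],\ L(T)>0\}.$$

**Corollary 1.** *(Exact threshold). Assume (C1), (C2), (E) and $J\to\infty$. For some constant $c>0$, suppose that every pool is a singleton or has at least $J^c$ members, and that every active effect has squared strength at least $c\log J/n$. Suppose also that either*

$$k^2\log(k\log J)=o(\log J),\qquad\text{or}\qquad k=o(\log J)\ \text{ and }\ \log J=n^{o(1)}.$$

*If $\liminf R_n>1$, then Procedure 1 or 2, respectively, selects $S$ with probability tending to one, for every sufficiently small $\varepsilon$ and a suitable $a$ depending only on $k$ and $J$. If $\limsup R_n<1$, no symmetric selector does.*

**Proof of Corollary 1:**

In either regime there is an admissible $a=o(\log J)$. Then (S1) holds, and $\liminf R_n>1$ gives (S2) for small $\varepsilon$. Apply Theorem 1 or 2.

For the converse, a minimizing $T$ contains at most $K$ singleton pools and at least one other covariate. Hence $L(T)\ge c'|T|\log J$ for a constant $c'>0$, and Theorem 3 applies. This completes the proof.

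**Remark 2.** The constant in the strength condition may be arbitrarily small. For a covariate with only one active effect in a large pool, the condition already follows from $R_n>1$. Indeed, comparing $g^{\{j\}}$ with the Gaussian model that omits $j$ gives $\mathcal I(\{j\})\le Cn\delta_{\{j\}}^2$.

### 4.2 An Example with a Random Intercept

Let $n_i=m\ge2$ and $\sigma^2=1$. Let the intercept be its own pool, with a fixed random intercept variance $\tau>0$. The other covariates form one pool, and each supplies the same independent $N(0,I_m)$ column to $X_i$ and $Z_i$.

Assume that $k$ is bounded, $J\to\infty$, $\log J=o(n)$, and all fixed slopes and slope variances tend to zero. Let $\rho_j$ be the correlation of random slope $j$ with the random intercept. With $\omega=1/(1+m\tau)$, put

$$A_0=\frac{m-1+\omega}2,\qquad A_1=\frac{(1-\omega)(m-1+2\omega)}2,\qquad A_2=\frac{(m-1+\omega)^2+m-1+\omega^2}4 .$$

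**Proposition 2.** *(Explicit information). For every nonempty set $T$ of active slopes,*

$$\frac{\mathcal I(T)}n=(1+o(1))\Big\{\sum_{j\in T}\big(A_0\beta_j^2+A_1\rho_j^2G_{jj}\big)+A_2\sum_{j\in T\text{ or }l\in T}G_{jl}^2\Big\},$$

*where the last sum runs over ordered pairs of slopes, including $j=l$.*

**Proof of Proposition 2:**

In Lemma 4, replace $\Omega_i$ by its limit $\Omega=(I+\tau\mathbf 1\mathbf 1^\top)^{-1}$. The total error is $o(n\delta_T^2)$. The matrix $\Omega$ has eigenvalue $\omega$ along $\mathbf 1$, and its other eigenvalues equal one. For $z\sim N(0,I_m)$ and a fixed vector $b$,

$$\begin{aligned}E\operatorname{tr}\{[\Omega(bz^\top+zb^\top)]^2\}&=2b^\top\Omega^2b+2(b^\top\Omega b)\operatorname{tr}\Omega,\\ E\operatorname{tr}\{[\Omega(zz^\top-I)]^2\}&=(\operatorname{tr}\Omega)^2+\operatorname{tr}\Omega^2 .\end{aligned}\tag{4.1}$$

The terms of $h_T$ belonging to distinct parameters are orthogonal, by independence and centering. A fixed slope contributes $\frac12\beta_j^2\operatorname{tr}\Omega$. Apply (4.1) with $b=\rho_j\sqrt{\tau G_{jj}}\,\mathbf 1$ for a covariance with the intercept, and with $b=G_{jl}z_l$ for a covariance between slopes. This gives the stated expression. It is of exact order $\delta_T^2$, which completes the proof.

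**Remark 3.** For one random slope with variance $d$ and no fixed effect, the threshold is

$$A_1\rho^2d+A_2d^2=\frac{\log J}n .$$

So $d\sim\sqrt{\log J/(A_2n)}$ when $\rho=0$, while $d\sim\log J/(A_1\rho^2n)$ for fixed $\rho\ne0$. A condition on the smallest variance alone must cover the first case, and it then misses the second by an unbounded factor.

Weak effects also help one another. Take $t$ random slopes with variance $d$ and mutual correlation $\rho$, uncorrelated with the intercept. Then

$$\mathcal I(T)/|T|\sim nA_2d^2\{1+(2t-|T|-1)\rho^2\}.$$

The binding set is the whole group, and the required variance falls by the factor $\sqrt{1+(t-1)\rho^2}$.

### 4.3 Necessity of the Sparsity Condition

**Theorem 4.** *(Limit on the number of active effects). Let $n_i=m\ge2$. Let one pool of $J\to\infty$ covariates supply random effects with independent $N(0,I_m)$ columns. Suppose that $\log J=n^{o(1)}$ and $k\ge\alpha\log J$ for a constant $\alpha>0$.*

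*Then there are constants $\varepsilon,c>0$ and parameter families $\mathcal P_n$ with the following properties. For large $n$, every member has $R_n\ge1+\varepsilon$ and squared strengths at least $c\log J/n$. Nevertheless, every selector satisfies*

$$\limsup_n\min_{\theta\in\mathcal P_n}P_\theta\{\hat M=S(\theta)\}\le1-\varepsilon .$$

**Proof of Theorem 4:**

We may decrease $\alpha$. Put $L=\log J$, $r=\lfloor\alpha L\rfloor-1$, $\tau=n^{-1/4}$ and $A_*=m(m+1)/2$. Define $\gamma>0$ by

$$A_*nr\gamma^2=(1+\alpha/20)L.$$

Set $\sigma^2=1$ and give the first $r$ effects covariance $\tau I_r$. For an index $j>r$ and signs $s\in\{-1,1\}^r$, set

$$G_{jl}=s_l\gamma\quad(l\le r),\qquad G_{jj}=r\gamma^2/\tau,$$

and set all remaining entries to zero. This matrix is positive semidefinite, with $\operatorname{tr}G\to0$ and $nG_{jj}^2\to0$. The strength condition holds.

Here $\Omega_i\to I$ in every $L^p$. Apply Lemma 4 and (4.1), with $b=\gamma\sum_ls_lz_l\sim N(0,r\gamma^2I)$. This gives

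$$\mathcal I(\{j\})=(1+\alpha/20+o(1))L .$$

For $l\le r$, the same calculation gives $\mathcal I(\{l\})\ge cn\tau^2=c\sqrt n$, which is much larger than $(r+1)L$. Monotonicity of $\mathcal I$ therefore yields $R_n\to1+\alpha/20$.

Let $P_*$ be the model containing only the first $r$ effects. The second-order expansion of the Gaussian divergence and (4.1) also give

$$\mathrm{KL}(P_{j,s}\,\|\,P_*)=(1+\alpha/20+o(1))L .$$

Draw $(j,s)$ uniformly. Since $P_*$ does not depend on $(j,s)$, this divergence bounds the mutual information between $(j,s)$ and the data.

Given $j$, consider the statistic $n^{-1}\sum_iy_{i1}^2(Z_i)_{1j}(Z_i)_{1l}$. It has mean $2s_l\gamma$ and variance at most $C/n$, where $C$ depends only on $m$. Since $n\gamma^2\ge1/(A_*\alpha)$, its sign equals $s_l$ with probability at least $3/4$ once $\alpha$ is small.

The signs are independent. Binary Fano's inequality therefore shows that the data carry at least

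$$r\{\log2+\tfrac14\log\tfrac14+\tfrac34\log\tfrac34\}\ge r/8$$

units of information about $s$ given $j$. If a selector has average success probability $\pi$, Fano's inequality shows that the data carry at least $\pi\log(J-r)-\log2$ units about $j$. By the chain rule,

$$\pi\log(J-r)-\log2+r/8\le(1+\alpha/20+o(1))L .$$

Hence $\limsup\pi\le1-3\alpha/40$. Taking $\varepsilon=\alpha/25$ completes the proof.

**Remark 4.** In this Gaussian design with $\log J=n^{o(1)}$, Corollary 1 and Theorem 4 show that the threshold $R_n=1$ is uniformly attainable if and only if $k=o(\log J)$. Beyond that range, learning how a new effect correlates with the others uses a nonnegligible share of the information needed to locate it.

## CHAPTER 5 CONCLUSION REMARKS AND FUTURE RESEARCH

### 5.1 Conclusion Remarks

Under the conditions of Corollary 1, the single quantity $R_n$ decides whether the oracle property is attainable, apart from the critical case $R_n\to1$. Each set of active covariates must supply enough information to identify its place among the candidates. Means, variances and covariances all contribute to this information, and our procedures use them without knowing their values.

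### 5.2 Future Research

Both procedures search over all models of size at most $k$, and we make no claim that a fast algorithm attains the threshold. Outside condition (E), we have proved sufficiency but not necessity. When $\log J$ grows as a power of $n$, our sharp result requires $k^2\log(k\log J)=o(\log J)$, and it is open whether $k=o(\log J)$ is enough. Growing cluster sizes and non-Gaussian effects also remain to be studied.
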